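# Multilevel Smoothing via Transport Methods: The Value of One Step of Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article we ask how closely the smoothing distributions of two Euler discretizations, with steps $h$ and $2h$, can be coupled when both are sampled sequentially, as in the multilevel transport method of Houssineau, Jasra and Singh. We work in any dimension, on a fixed horizon and with exact transport maps. The coefficients and log-likelihoods are smooth and bounded, the diffusion matrix is uniformly elliptic and non-constant, and the initial density is a smooth bounded perturbation of a product density with exponential tails. The criterion is the variance of the level difference for the posterior mean at an observation time before the last. For the original coupling, this variance does not tend to zero. Among all couplings that advance both levels simultaneously (bicausal couplings), its optimal order is $h$. We construct a coupling in which the coarse level postpones part of its noise by one time step, and show that the variance falls to $O(h^2\log(1/h))$. This order, including the logarithm, is optimal among all couplings with delay at most $h^{2/3+\gamma}$, for any fixed $\gamma\in(0,1/3)$. For Lipschitz functionals of the states at the observation times, the new coupling gives a mean squared error of $O(\epsilon^2)$ with $O(\epsilon^{-2})$ evaluations of the original one-step maps.

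## 1. Introduction

Smoothing is the problem of inferring the past states of a hidden process from all the available observations. When the process follows a stochastic differential equation (SDE), it usually has to be discretized, say by Euler's method with step $h_l=2^{-l}$. Multilevel Monte Carlo (MLMC) [11] then estimates the differences between consecutive levels from coupled pairs of samples. If such a difference has variance of order $h_l^\beta$ and the bias is of order one, a mean squared error (MSE) of $\epsilon^2$ costs $\epsilon^{-3}$ for $\beta=0$, $\epsilon^{-2}\log(\epsilon)^2$ for $\beta=1$, and $\epsilon^{-2}$ for $\beta>1$. In multilevel particle filters, resampling can reduce $\beta$; see [14, 4], and [6] for a lower bound.

Houssineau, Jasra and Singh [13] avoid resampling by using the transport maps of [17]. These turn independent Gaussian base variables into a sample from the smoother, one time step after another, starting at the final time. The coarse level receives every second base variable of the fine level, which is called thinning. In [13], $\beta=2$ is proved for the filter of a scalar linear-Gaussian model and observed numerically for the filters of nonlinear models. A theory for other models is left open.

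Several related results exist for SDEs without observations. Order one in Wasserstein distance can be reached by adding Milstein-type terms to the scheme [8, 9, 10], and antithetic sampling of such a scheme gives $\beta=2$ for smooth functionals [12]. For the Euler scheme itself, a bound $O(h\sqrt{\log(1/h)})$ for one-time marginals is proved in [2]. Pathwise bounds in dimension one are obtained in [1, 7] by coupling over long or dyadically nested blocks. Bicausal couplings of scalar SDEs are studied in [3]. Couplings that are bicausal up to a delay are introduced in [5], where the Euler scheme is shown to converge in the associated distance. To our knowledge, the best rate under a given delay has not been determined.

The main idea in this article is to keep the maps of [13] and to optimize over the way they are coupled. Under Assumption A below, with a non-constant diffusion matrix, we obtain the following for the posterior mean at any observation time before the last.

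1. Thinning has $\beta=0$, although it has $\beta=2$ for the filter.
2. The smallest variance attainable without delay is of order $h$.
3. With a delay of one coarse step, an explicit coupling attains $O(h^2\log(1/h))$.
4. No coupling with delay at most $h^{2/3+\gamma}$, $\gamma>0$, improves on this order. Without a restriction on the delay, $O(h^2)$ is attainable.

Thus one step of delay gains almost a full power of $h$, and the next $h^{-1/3+\gamma}$ steps gain at most a constant factor.

The article is organized as follows. Section 2 gives the model and expands the transport maps. Section 3 contains the new coupling, the lower bounds and their consequences for the cost.

## 2. Methodology for SDE smoothing

### 2.1. The SDE model

Let $T\ge1$ be an integer and consider on $\mathbb R^d$
$$dX_t=a(X_t)\,dt+b(X_t)\,dW_t,\qquad X_0\sim\nu,\qquad t\in[0,T],$$
where $b$ is a $d\times d$ matrix. Put $A=bb^{\mathrm t}$. Fixed observations $y_0,\dots,y_T$ have likelihoods $\ell(X_k,y_k)$. Let $C_b^\infty$ denote the functions that are bounded together with each of their derivatives, and let $w(x)=\prod_i\operatorname{sech}x_i$.

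**Assumption A.** The functions $a$, $b$, $\log\ell(\cdot,y_k)$ and $\log(\nu/w)$ are in $C_b^\infty$, and $A\succeq cI$ for some $c>0$.

This assumption is in force throughout. It allows, for instance, a $C_b^\infty$ sensor observed in Gaussian noise. It excludes the Gaussian priors and unbounded drifts in the examples of [13].

All statements concern sufficiently small $h=2^{-l}$. Positive constants $c,C$ may depend on the model, the data and $T$, but not on $h$ or on the coupling. For random variables, $\|\cdot\|$ is the $L^2$ norm, and $O(h^\alpha)$ is a bound in every $L^p$, $p<\infty$. We write $\langle u\rangle=1+|u|$, $\partial_u$ for the derivative in direction $u$, $\phi$ for Gaussian densities, and $Z$ for a standard Gaussian vector.

### 2.2. Smoothing for SDEs

The Euler kernel is $\phi(\cdot\,;x+ha(x),hA(x))$. With $\varepsilon=\sqrt h$, it sends a density $wg$ to $wJ_hg$, where
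$$J_hg(x)=\int g(x+\varepsilon u)\,\Omega(\varepsilon,x,u)\,du,$$
$$\Omega(\varepsilon,x,u)=\frac{w(x+\varepsilon u)}{w(x)}\,\phi\big(u+\varepsilon a(x+\varepsilon u);0,A(x+\varepsilon u)\big).$$
For $|\varepsilon|\le1$, the function $\Omega$ and each of its derivatives are bounded by $Ce^{-c|u|^2}$. Moreover $\Omega(-\varepsilon,x,-u)=\Omega(\varepsilon,x,u)$.

Write the unnormalized Euler filter at grid time $t$ as $wf^h_t$. Then $f^h_0=\nu\,\ell(\cdot,y_0)/w$, and $f^h_{t+h}$ equals $J_hf^h_t$, multiplied by the likelihood if $t+h$ is an integer.

**Lemma 2.1.** *There is a function $f\ge c$, with $f\in C_b^\infty([k,k+1)\times\mathbb R^d)$ for integers $k<T$ and $f_T\in C_b^\infty$, such that $\|f^h_t-f_t\|_{C^m}\le C_mh$ for every $m$ and every grid time $t$.*

*Proof.* We use the expansion argument of [18, 20]. For $g\in C_b^\infty$, the function $J_hg$ is smooth and even in $\varepsilon$. Hence $J_hg=g+hJ^{(1)}g+h^2J^{(2)}g+\cdots$ to any order in every $C^m$, where the $J^{(i)}$ are differential operators with $C_b^\infty$ coefficients. The operator $J^{(1)}$ is the Fokker–Planck operator conjugated by $w$, so it is uniformly elliptic. For $0\le i\le N$, solve
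$$(\partial_t-J^{(1)})f^{(i)}=\sum_{j=2}^{i+1}\big(J^{(j)}-\partial_t^j/j!\big)f^{(i+1-j)}$$
between observation times, multiplying by the likelihood at these times. The initial values are $f^h_0$ for $i=0$ and zero otherwise. By parabolic regularity [15], the solutions are $C_b^\infty$ on each interval.

Set $f=f^{(0)}$ and $F=\sum_{i\le N}h^if^{(i)}$. Then $F$ satisfies the recursion for $f^h$ up to $O(h^{N+2})$ in every $C^m$. As $J_h$ is positive and $J_h1=1+O(h)$, we get $f^h_t\ge c$ and $\|f^h_t-F_t\|_\infty\le Ch^{N+1}$. Differentiating the kernel gives $\|J_hg\|_{C^m}\le Ch^{-m/2}\|g\|_\infty$. One further step of the recursion therefore yields $\|f^h_t-F_t\|_{C^m}\le Ch^{N+1-m/2}$. Take $N\ge m/2$. ∎

### 2.3. Transport methodology

The Knothe–Rosenblatt (KR) map to a positive density is the unique increasing triangular map that pushes the standard Gaussian law to it. We number the coordinates so that its $i$th component depends on the first $i$ variables.

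**Lemma 2.2.** *Every one-time marginal density of the Euler smoother is at least $cw$. At each integer time, the KR maps to the marginals with steps $h$ and $2h$ differ by at most $Ch$ everywhere.*

*Proof.* The marginal is $wg^h$ with $g^h\propto f^h_t\beta^h_t$, where $\beta^h_t\in[c,C]$ is the conditional expectation of the later likelihood factors given the state at time $t$. This proves the first claim. The Euler scheme has weak error $O(h)$ for $C_b^\infty$ test functions, uniformly in the starting point [20]. So at integer times $g^h=g+O(h)$ uniformly, for some $g\in C_b^\infty$ with $g\ge c$.

Suppose that, at a given argument, the first $i-1$ components of the two maps differ by $O(h)$. The corresponding conditional densities of coordinate $i$ are comparable to $\operatorname{sech}y$ and differ by at most $Ch\operatorname{sech}y$. Integrating from the nearer tail, their distribution functions satisfy $|F-F'|(y)\le Ch\operatorname{sech}y$. Also $|F(y)-F(y')|\ge c\min(|y-y'|,1)\operatorname{sech}y'$. Hence $F(y)=F'(y')$ forces $|y-y'|\le Ch$, and the claim follows by induction. ∎

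The composite map of [13, Section 2.3] is increasing and triangular in reversed time, so it is the KR map to the smoother in that order. Let $U_s$ denote the sampled state at time $T-s$. The smoother is a Markov chain, so the map acts on independent base variables $Z_0,Z_1,\dots$ as follows. The state $U_0$ is the image of $Z_0$ under the KR map to the final filter, and
$$U_{s+h}=S^h_s(U_s,Z_{s/h+1}),$$
where $S_s^h(x,\cdot)$ is the KR map to the backward kernel. Let $\sigma$ be the lower Cholesky factor of $A$, and set
$$\kappa(x,\theta)=\theta^{\mathrm t}\,(\partial_{A(x)\theta}A)(x)\,\theta,\qquad\theta\in\mathbb R^d.$$

**Lemma 2.3.** *There are a drift $\mu(s,x)$, which is $C_b^\infty$ on each $[k,k+1)\times\mathbb R^d$, and symmetric $\mathbb R^d$-valued bilinear forms $q(x)$ with $C_b^\infty$ coefficients, both independent of $h$, such that*
$$S^h_s(x,Z)=x+h\mu(s,x)+\sqrt h\,\sigma(x)Z+h\big(q(x)(Z,Z)-\mathbb E\,q(x)(Z,Z)\big)+\mathsf r,\tag{2.1}$$
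*with $\mathsf r=O(h^{3/2})$ and $\mathbb E\,\mathsf r=O(h^2)$. For $|\theta|=1$, the centred third moment of $\theta\cdot S^h_s(x,Z)$ is*
$$3h^2\kappa(x,\theta)+O(h^{5/2}).\tag{2.2}$$
*The bounds are uniform in $s$ and $x$. If $A$ is constant, then $q=0$.*

*Proof.* The variable $u=(S^h_s(x,Z)-x)/\varepsilon$ has density
$$\rho(u)=g(x+\varepsilon u)\,\Omega(\varepsilon,x,u)/J_hg(x),\qquad g=f^h_{T-s-h}.$$
By Lemma 2.1, $\rho\le Ce^{-c|u|^2}$. Keep $g$ fixed and expand $\log\rho$ in $\varepsilon$. For $|u|\le\varepsilon^{-1/3}$ this gives
$$\rho(u)=\phi(u;0,A(x))\big(1+\varepsilon\varpi(u)+O(\varepsilon^2\langle u\rangle^6)\big),$$
$$\varpi(u)=\big(\nabla\log(wg)-\tfrac12\nabla\log\det A-A^{-1}a\big)\cdot u+\tfrac12u^{\mathrm t}A^{-1}(\partial_uA)A^{-1}u,$$
with coefficients evaluated at $x$. The mean of $\rho$ is odd in $\varepsilon$, so it equals $\varepsilon\mu+O(\varepsilon^3)$, where $\mu=\mathbb E[\sigma Z\,\varpi(\sigma Z)]$. By Lemma 2.1 we may replace $g$ in $\varpi$ by the left limit $f_{(T-s)-}$ without changing either error bound. This defines $\mu(s,x)$. By Gaussian integration by parts, the centred third moment of $\theta\cdot u$ is $\varepsilon\,\partial_{A\theta}^3\varpi+O(\varepsilon^2)=3\varepsilon\kappa+O(\varepsilon^2)$, which is (2.2).

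It remains to expand the KR map to the law of $v=\sigma^{-1}u$. Let $\varpi_i(v_{1:i})$ be the Gaussian average of $\varpi(\sigma v)$ over $v_{i+1},\dots,v_d$. Since $\varpi$ is odd, $\varpi_0=0$. Expanding in Hermite polynomials of $v_i$, we find a polynomial $V_i(v_{1:i})$ with
$$v_iV_i-\partial_iV_i=\varpi_i-\varpi_{i-1}.$$
The vector $V$ is even and of degree at most two, its quadratic part depends only on the cubic part of $\varpi$, and $\mathbb E\,\sigma V(Z)=\mu$. Let $q$ be the quadratic part of $\sigma V$.

Put $\mathsf L=\log(1/\varepsilon)$. On $|v_{1:i}|\le2\mathsf L^2$, the marginal density of $v_{1:i}$ is $\phi(v_{1:i})(1+\varepsilon\varpi_i+O(\varepsilon^2\langle v_{1:i}\rangle^6))$, because the region $|u|>\varepsilon^{-1/3}$ contributes only $O(e^{-c\varepsilon^{-2/3}})$. Given $|v_{1:i-1}|\le2\mathsf L$, the conditional mass of $\{|v_i|>\mathsf L^2\}$ is $O(e^{-c\mathsf L^4})$. Divide consecutive marginals and integrate from the nearer tail. For $|v_{1:i}|\le2\mathsf L$, the conditional distribution function of $v_i$ is then
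$$\Phi(v_i)-\phi(v_i)\big(\varepsilon V_i(v)+O(\varepsilon^2\langle v_{1:i}\rangle^6)\big),$$
where $\Phi$ is the standard normal distribution function. The KR map equates this with $\Phi(z_i)$. For $|z|\le\mathsf L$, induction on $i$ and monotonicity place the solution between the two points $z_i+\varepsilon V_i(z)\pm C\varepsilon^2\langle z\rangle^6$. The event $|Z|>\mathsf L$ has probability smaller than every power of $\varepsilon$, and $v$ has bounded moments. Thus $v=Z+\varepsilon V(Z)+O(\varepsilon^2)$. Together with the expansion of the mean, this proves (2.1). ∎

**Lemma 2.4.** *If $A$ is not constant, there is a unit vector $\theta$ such that $\|\kappa(U_s,\theta)\|\ge c$ for all grid times $s$.*

*Proof.* By Lemma 2.2 it suffices to show that $\kappa\not\equiv0$. Since $v^{\mathrm t}(\partial_vA^{-1})v=-\kappa(\cdot,A^{-1}v)$, the contrary would make $v^{\mathrm t}A^{-1}v$ constant along every line with direction $v$. The line through $x$ with direction $v$ meets the line through $y$ with direction $v+(x-y)/t$ at $x+tv$. As $A^{-1}$ is bounded, letting $t\to\infty$ gives $v^{\mathrm t}A^{-1}(x)v=v^{\mathrm t}A^{-1}(y)v$ for all $x,y,v$. So $A$ would be constant. ∎

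When $A$ is not constant, we fix this $\theta$ and write $\kappa(x)=\kappa(x,\theta)$.

## 3. Multilevel Monte Carlo

Let $U$ and $U'$ be the reversed smoothers with steps $h$ and $2h$, with base variables $Z_i$ and $Z'_k$ and natural filtrations $\mathcal F_s$ and $\mathcal F'_s$. Put $s_k=2kh$ and $D_s=U_s-U'_s$. The following is the coarse-grid version of the definition in [5].

**Definition.** Let $\delta\ge0$ be a multiple of $2h$. A coupling of $U$ and $U'$ has *delay $\delta$* if, for every coarse grid time $s\le T-\delta$,

- $\mathcal F'_s$ is conditionally independent of $\mathcal F_T$ given $\mathcal F_{s+\delta}$, and
- $\mathcal F_s$ is conditionally independent of $\mathcal F'_T$ given $\mathcal F'_{s+\delta}$.

Such a coupling may be randomized and may use the whole past. It also has every larger delay. Two examples with delay zero, both with $Z'_0=Z_0$, are the *thinning* $Z'_k=Z_{2k}$ of [13] and the usual *summation* $Z'_k=(Z_{2k-1}+Z_{2k})/\sqrt2$.

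For an integer $n$, the level variance for the posterior mean of $X_{T-n}$, summed over coordinates, is $\mathcal V_n=\operatorname{tr}\operatorname{Cov}(D_n)$. Lemma 2.2 has three consequences.

- Every coupling satisfies $\mathbb ED_n=O(h)$, and so
$$\mathcal V_n=\|D_n\|^2+O(h^2).\tag{3.1}$$
- If $Z_0'=Z_0$, then $|D_0|\le Ch$. The filtering rate of [13] therefore holds for all models satisfying Assumption A.
- For each fixed $n$, some coupling has $\mathcal V_n=O(h^2)$. It suffices to couple $U_n$ and $U_n'$ by their KR maps and then complete the two paths.

### 3.1. Couplings without delay

**Theorem 3.1.** *Let $n\in\{1,\dots,T\}$. Thinning gives $\mathcal V_n\ge c$. If $A$ is not constant, every coupling with delay zero satisfies $\mathcal V_n\ge ch$.*

*Proof.* Given $\mathcal G_k=\mathcal F_{s_k}\vee\mathcal F'_{s_k}$, each chain continues with its own transition law. Let $M_k=U_{s_{k+1}}-\mathbb E[U_{s_{k+1}}|\mathcal G_k]$, and define $M'_k$ in the same way. By (2.1),
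$$\big|\mathbb E[D_{s_{k+1}}|\mathcal G_k]-D_{s_k}\big|\le Ch|D_{s_k}|+Ch^2.$$
Backward induction gives $\|D_{s_k}\|\le C(\|D_n\|+h)$ for $s_k\le n$. By orthogonality of martingale differences,
$$\sum_{s_k<n}\|M_k-M'_k\|^2\le C(\|D_n\|+h)^2.\tag{3.2}$$
Under thinning,
$$M_k-M_k'=\sqrt h\,\sigma(U_{s_k})(Z_{2k+1}+Z_{2k+2})-\sqrt{2h}\,\sigma(U'_{s_k})Z_{2k+2}+O(h).$$
The term in $Z_{2k+1}$ shows that $\|M_k-M_k'\|^2\ge ch$. The first claim follows from (3.1) and (3.2).

For the second claim we may assume $\|D_n\|\le\sqrt h$. All moments in this paragraph are conditional on $\mathcal G_k$. Split $\theta\cdot M_k=m_1+m_2$ into the martingale differences of the two fine steps. Here $m_2$ is the centred second increment, and $m_1$ is the centred first increment up to $O(h^{3/2})$. Up to $O(h^{5/2})$, each has third moment $3h^2\kappa(U_{s_k})$ by (2.2), while $\mathbb E\,m_1^2m_2=0$ and
$$3\,\mathbb E\,m_1m_2^2=3h\,\mathbb E\big[m_1\,\theta^{\mathrm t}A(U_{s_k+h})\theta\big]=3h^2\kappa(U_{s_k}).$$
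So the third moment of $\theta\cdot M_k$ is $9h^2\kappa(U_{s_k})+O(h^{5/2})$. By (2.2) with step $2h$, that of $\theta\cdot M'_k$ is $12h^2\kappa(U'_{s_k})+O(h^{5/2})$. By Cauchy–Schwarz, these two moments differ by at most $Ch\,\mathbb E[|M_k-M_k'|^2|\mathcal G_k]^{1/2}$.

Taking $L^2$ norms and using Lemma 2.4, we obtain
$$\|M_k-M'_k\|\ge ch\big(3\|\kappa(U_{s_k})\|-C\sqrt h\big)\ge ch.$$
Now (3.1) and (3.2) give the result. ∎

### 3.2. Multilevel transport with one step of delay

Define a matrix $B(x,u)$, linear in $u$, by
$$\sigma(x)B(x,u)v=(\partial_{\sigma(x)u}\sigma)(x)\,v-2q(x)(u,v).$$
It measures the difference between applying two noises $u$ and $v$ in consecutive steps and applying their sum in one step. For $d=1$ and $b>0$, one finds $B(x,u)=-b'(x)u$.

This difference can be cancelled by multiplying each piece of the coarse noise by a suitable matrix $I+\sqrt hB$, but the covariance of the coarse step is then wrong. We restore it by varying the covariance $\Lambda_k$ of a piece $R_k$ that is postponed to the next step. This is a matrix analogue of the classical time change of a continuous martingale. We need $0\preceq\Lambda_k\preceq I/2$, and $\Lambda_k=0$ at the observation times. For this we use an implicit discrete version of the pursuit of Brownian motion in a strip by Lifshits and Setterqvist [16].

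Let $Z_0=Z_0'$ and $\omega_1,\omega_2,\dots$ be independent standard Gaussian vectors. Let $\mathcal A_j$ be generated by $Z_0,\omega_1,\dots,\omega_j$, with $\mathcal A_j=\mathcal A_0$ for $j<0$. Put
$$\lambda_k=\frac{\sqrt{\operatorname{dist}(s_k,\mathbb Z)}}{8d},\qquad\tau_k^2=\frac{C_0h}{\lambda_k^2}\quad\text{when }\lambda_k>0,$$
with $C_0>0$ specified below. Start from $H_0=R_0=0$ and $\Lambda_0=\Theta_0=0$. For $k=1,\dots,T/(2h)$, proceed as follows.

**(i)** Let $x_k=U_{s_{k-1}-h}$, with $x_1=U_0$. Set
$$e_0=-\sqrt hB(x_k,H_{k-1}),\quad e_1=\sqrt hB(x_k,R_{k-1}),\quad e_2=\sqrt hB(x_k,R_{k-1}+\omega_{3k-2}).$$
Let $E_i=I+e_i$ if $|e_i|\le1/10$, and $E_i=I$ otherwise. Let $N_k$ be the sum of $e_0\Lambda_{k-1}+e_1+e_2(I-\Lambda_{k-1})$ and its transpose, and let
$$\Gamma_k=E_2^{-1}\big(2I-E_0\Lambda_{k-1}E_0^{\mathrm t}-E_1E_1^{\mathrm t}\big)E_2^{-\mathrm t}.$$

**(ii)** If $\lambda_k=0$, set $\Theta_k=0$. Otherwise solve, entry by entry in $(-\pi/2,\pi/2)$,
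$$\Theta_k+\tau_k^2\tan\Theta_k=\Theta_{k-1}+N_k/\lambda_k.$$
In both cases set $\Lambda_k=\lambda_k(2dI+\Theta_k)$.

**(iii)** Set $H_k=(I-\Lambda_k)^{1/2}\omega_{3k-1}$ and $R_k=\Lambda_k^{1/2}\omega_{3k}$. Advance the two chains with
$$Z_{2k-1}=\omega_{3k-2},\qquad Z_{2k}=H_k+R_k,$$
$$\sqrt2\,Z'_k=E_0R_{k-1}+E_1\omega_{3k-2}+E_2\Gamma_k^{1/2}\omega_{3k-1}.\tag{3.3}$$

The symmetric matrix $\Theta_k$ has operator norm less than $2d$. Hence $0\preceq\Lambda_k\preceq I/2$ and $I/7\preceq\Gamma_k\preceq3I$, so the procedure is well defined. The quantities $x_k$, $\Theta_{k-1}$ and $\Lambda_{k-1}$ are $\mathcal A_{3k-5}$-measurable. Given $\mathcal A_{3k-5}$, the entries of $N_k$ are therefore centred Gaussian, with variances at most $C_0h$ for a constant $C_0$ depending only on $d$ and the bound on $B$. This fixes $C_0$. Each step requires a fixed number of matrix operations and scalar root findings.

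**Lemma 3.2.** *The procedure couples the two smoothers exactly and has delay $2h$.*

*Proof.* Since $\Lambda_k$ is $\mathcal A_{3k-2}$-measurable, $Z_{2k}$ is standard Gaussian given $\mathcal A_{3k-2}$. So the fine base variables are independent and standard.

Given $\mathcal A_{3k-2}$, the last term of (3.3) is centred Gaussian with covariance $2I-E_0\Lambda_{k-1}E_0^{\mathrm t}-E_1E_1^{\mathrm t}$, which is $\mathcal A_{3k-3}$-measurable. Given $\mathcal A_{3k-3}$, the last two terms therefore have a centred Gaussian sum with covariance $2I-E_0\Lambda_{k-1}E_0^{\mathrm t}$, which is $\mathcal A_{3k-4}$-measurable. Adding the first term shows that $Z'_k$ is standard Gaussian given $\mathcal A_{3k-4}$. The variables $Z'_0,\dots,Z'_{k-1}$ are $\mathcal A_{3k-4}$-measurable, so the coarse base variables are also independent and standard.

Finally, $\mathcal F_{s_k}\vee\mathcal F'_{s_k}\subset\mathcal A_{3k}$, which is independent of $(Z_i)_{i>2k}$. Likewise $\mathcal F_{s_k}\vee\mathcal F'_{s_{k+1}}\subset\mathcal A_{3k+2}$, which is independent of $(Z'_i)_{i>k+1}$. These give the two conditional independences. ∎

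Write $\Upsilon_k=\Lambda_k-\Lambda_{k-1}-N_k$ for the correction made in step (ii).

**Lemma 3.3.** $\sum_k\|\Upsilon_k\|^2\le Ch\log(1/h)$.

*Proof.* Let $|\vartheta|<\pi/2$, let $\eta\sim\mathcal N(0,\tau_0^2)$ with $\tau_0\le\tau$, and let $\Theta\in(-\pi/2,\pi/2)$ solve $\Theta+\tau^2\tan\Theta=\vartheta+\eta$. We claim that
$$\mathbb E\big[\tfrac12\tau^2\tan^2\Theta-\log\cos\Theta\big]\le-\log\cos\vartheta+\tfrac12\tau^2.\tag{3.4}$$
The expression in brackets is the minimum over $|y|<\pi/2$ of $(y-\vartheta-\eta)^2/(2\tau^2)-\log\cos y$. If $\tau_0=0$, test it with $y=\vartheta$.

Otherwise let $\mathsf g=\mathcal N(\vartheta,\tau_0^2)$, $g(y)=\cos(y)1_{\{|y|<\pi/2\}}$ and $\tilde{\mathsf g}=g\,\mathsf g/\mathsf g(g)$. Talagrand's inequality [19] states that $W_2^2(\tilde{\mathsf g},\mathsf g)\le2\tau_0^2\,\mathrm{KL}(\tilde{\mathsf g}\,|\,\mathsf g)$. Test the minimum with $y\sim\tilde{\mathsf g}$ optimally coupled to $\vartheta+\eta$. This bounds the left side of (3.4) by
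$$\mathrm{KL}(\tilde{\mathsf g}\,|\,\mathsf g)-\tilde{\mathsf g}(\log g)=-\log\mathsf g(g).$$
Killing Brownian motion at $\pm\pi/2$, where the cosine is the first Dirichlet eigenfunction, gives $\mathsf g(g)\ge e^{-\tau_0^2/2}\cos\vartheta$. This proves (3.4).

Apply (3.4) conditionally to each entry and sum between consecutive integer times, starting from $\Theta=0$. We get
$$\sum_{\lambda_k>0}\tau_k^2\|\tan\Theta_k\|^2\le C\sum_{\lambda_k>0}\tau_k^2.$$
If $s_k$ is $j\ge1$ coarse steps from the nearest integer, then $\tau_k^2\le C/j$, $(\lambda_k-\lambda_{k-1})^2\le Ch/j$, and
$$\Upsilon_k=(\lambda_k-\lambda_{k-1})(2dI+\Theta_{k-1})-\lambda_k\tau_k^2\tan\Theta_k.$$
As $\lambda_k^2\tau_k^2=C_0h$, these indices contribute $O(h\log(1/h))$. At each of the $T$ remaining indices, $\Upsilon_k=-\Lambda_{k-1}-N_k=O(\sqrt h)$. ∎

**Theorem 3.4.** *The coupling (i)–(iii) satisfies*
$$\|D_n\|^2\le Ch^2\log(1/h),\qquad n=0,\dots,T.$$
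*Summation satisfies $\|D_n\|^2\le Ch$, and $\|D_n\|^2\le Ch^2$ if $A$ is constant.*

*Proof. Step 1: interpolation.* Define the fine pieces
$$(v_{3k-2},v_{3k-1},v_{3k})=(\omega_{3k-2},H_k,R_k).$$
Let the coarse pieces $v'_{3k-3},v'_{3k-2},v'_{3k-1}$ be the three terms of (3.3). When $s_k$ is an integer we have $v_{3k}=v'_{3k}=0$, and we take this as the definition of $v'_{3k}$ for $s_k=T$. Thus $v_j=F_j\omega_j$ and $v'_j=F'_j\omega_j$, with bounded $\mathcal A_{j-1}$-measurable matrices $F_j,F_j'$. The fine steps use the index sets $\{3k-2\}$ and $\{3k-1,3k\}$, and the coarse steps use $\{3k-3,3k-2,3k-1\}$.

Suppose that piece $j$ belongs to a fine step starting from $x$, and let $\Sigma_j$ be the sum of the earlier pieces of that step. Define the martingale difference
$$m_j=\sqrt h\,\sigma(x)v_j+2h\,q(x)(\Sigma_j,v_j)+h\,\bar q(x,v_j),$$
where $\bar q(x,v_j)$ is $q(x)(v_j,v_j)$ minus its mean given $\mathcal A_{j-1}$. Define $\Sigma_j'$ and $m'_j$ by the same formulas, with the same $h$, from the coarse pieces and steps. The conditional covariances of the pieces add up to $I$ over a fine step and to $2I$ over a coarse step. Hence, at either level, the sum of these differences over a step equals the two centred terms of (2.1).

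Put $\hat U_0=U_0$. Let $\hat U_j$ be the new state if piece $j$ ends a fine step, and $\hat U_{j-1}+m_j$ otherwise. Define $\hat U'_j$ likewise, and put $\hat D_j=\hat U_j-\hat U'_j$. When $s_k$ is an integer, $\hat D_{3k}=D_{s_k}$.

The remainders $\mathsf r$ in (2.1) are $O(h^{3/2})$ with conditional means $O(h^2)$, so their partial sums are $O(h)$. Also,
$$\mu(s,\hat U_j)-\mu(s,\hat U_{j-1})=\nabla\mu(s,\hat U_{j-1})m_j+O(h),$$
and similarly for $\hat U'$. Moving the state argument of every drift term by one piece thus changes the partial sums of the drifts by $O(h)$. The same holds for moving the time argument within a coarse step. Since $D_0=O(h)$,
$$\hat D_J=\sum_{j\le J}(m_j-m'_j)+2h\sum_{3k\le J}\big[\mu(s_{k-1},\hat U_{3k-3})-\mu(s_{k-1},\hat U'_{3k-3})\big]+O(h).\tag{3.5}$$

*Step 2: comparison of the pieces.* Put $y=\hat U_{j-1}$ and $y'=\hat U'_{j-1}$. Since $y=x+\sqrt h\,\sigma(x)\Sigma_j+O(h)$, Taylor's formula and the definition of $B$ give
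$$m_j=\sqrt h\,\sigma(y)\big(I-\sqrt hB(y,\Sigma_j)\big)v_j+h\,\bar q(y,v_j)+O(h^{3/2}),\tag{3.6}$$
and the same holds with primes.

For $j=3k-3$, $3k-2$ and $3k-1$, the difference $\Sigma'_j-\Sigma_j$ equals, up to $O(\sqrt h)$, respectively
$$-H_{k-1},\qquad R_{k-1},\qquad R_{k-1}+\omega_{3k-2}.$$
These are the arguments in step (i). Moreover $y-x_k=O(\sqrt h)$ and $|E_i-I-e_i|\le10|e_i|^2$. Therefore
$$F'_j=\big(I+\sqrt hB(y,\Sigma'_j-\Sigma_j)\big)F_j+\mathcal E_j+O(h),\tag{3.7}$$
where $\mathcal E_{3k-1}=E_2(\Gamma_k^{1/2}-(I-\Lambda_k)^{1/2})$ and the other $\mathcal E_j$ vanish. Linearizing the definition of $\Gamma_k$ gives
$$\Gamma_k=I-\Lambda_{k-1}-N_k+O(h)=I-\Lambda_k+\Upsilon_k+O(h).$$
The square root is Lipschitz on symmetric matrices $\succeq I/7$. So $\mathcal E_{3k-1}$ is bounded and $\|\mathcal E_{3k-1}\|\le C(\|\Upsilon_k\|+h)$.

Replace $y'$ by $y$ in the primed version of (3.6) and insert (3.7). The terms of first order in $B$ cancel in $m_j-m_j'$. With the bounded variable $\zeta=\min(|\hat D_{j-1}|,1)+|\mathcal E_j|$, we obtain
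$$|m_j-m_j'|\le C\sqrt h\,\zeta\,(1+\sqrt h|\Sigma'_j|)\langle\omega_j\rangle^2+O(h^{3/2}).$$
Now $\zeta\sqrt h|\Sigma'_j|\le C\zeta+h|\Sigma'_j|^2$, and $\omega_j$ is independent of $\zeta$. Thus
$$\|m_j-m'_j\|\le C\sqrt h\,\big(\|\hat D_{j-1}\|+\|\mathcal E_j\|+h\big).\tag{3.8}$$

*Step 3: conclusion.* By (3.5), (3.8) and orthogonality,
$$\|\hat D_J\|^2\le Ch^2+Ch\sum_k\|\Upsilon_k\|^2+Ch\sum_{j<J}\|\hat D_j\|^2.$$
Lemma 3.3 and Gronwall's inequality prove the first claim.

Summation corresponds to $\Lambda_k=0$ and $E_i=\Gamma_k=I$, so that $v_j'=v_j$. Then (3.6) gives (3.8) with $\sqrt h$ in place of $\|\mathcal E_j\|$. This term is absent if $A$ is constant, since then $B=0$. The same Gronwall argument applies. ∎

**Remark.** The proof uses only the expansion (2.1), the bounded invertibility of $\sigma$ and $D_0=O(h)$. The ordinary forward Euler scheme satisfies (2.1) with $\mu=a$, $\sigma=b$ and $q=\mathsf r=0$. So for uniformly elliptic SDEs with $C_b^\infty$ coefficients, in any dimension, the procedure also couples two unmodified Euler schemes with mean squared distance $O(h^2\log(1/h))$ at integer times.

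### 3.3. Couplings with a longer delay

The logarithm in Lemma 3.3 arises near the observation times, with an equal contribution from each dyadic time scale. We now show that every coupling with a short delay pays at a comparable number of scales.

Let $P_{s,t}$ be the transition operator of the diffusion with generator $\mathcal L_s=\mu(s,\cdot)\cdot\nabla+\frac12A:\nabla^2$. Differentiation of its flow and Itô's formula give
$$\|\nabla P_{s,t}g\|_{C^m}\le C_m\|\nabla g\|_{C^m},\qquad\|P_{s,t}g-g\|_{C^m}\le C_m(t-s)\|\nabla g\|_{C^{m+1}}.\tag{3.9}$$
Let $\mathsf K(x)$ be the symmetric tensor of the cubic form $\kappa(x,\cdot)$.

**Lemma 3.5.** *If the derivatives of $g$ of orders one to five are bounded, then*
$$\mathbb E\,g(S^h_s(x,Z))-P_{s,s+h}g(x)=\tfrac14h^2\,\mathsf K(x):\nabla^3g(x)+O\big(h^2|\nabla g(x)|+h^2|\nabla^2g(x)|+h^{5/2}\|\nabla g\|_{C^4}\big).$$

*Proof.* Compare the moments of the two increments, using (2.1) and Itô's formula. Their first and second moments agree up to $O(h^2)$, their fourth moments agree up to $O(h^{5/2})$, and their absolute fifth moments are $O(h^{5/2})$. In any unit direction $\vartheta$, the centred third moment of the diffusion increment is
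$$3\int_0^ht\,\kappa(x,\vartheta)\,dt+O(h^{5/2})=\tfrac32h^2\kappa(x,\vartheta)+O(h^{5/2}).$$
By (2.2), the third moment tensors differ by $\frac32h^2\mathsf K+O(h^{5/2})$. Apply Taylor's formula to $g$. ∎

**Theorem 3.6.** *Suppose that $A$ is not constant and let $n\in\{1,\dots,T\}$. There is a constant $C_1$ such that every coupling with delay $\delta\in[2h,h^{2/3}/C_1]$ satisfies*
$$\mathcal V_n\ge c\,h^2\log\big(h^{2/3}/\delta\big).$$

*Proof.* By (3.1) we may assume $\|D_n\|^2\le h^{3/2}\le\delta^{3/2}$. For a large constant $C_2$, let $\mathcal R$ be the set of powers of two in $[C_2\delta^{3/2}/h,\,1/C_2]$. Each $r\in\mathcal R$ satisfies $h\le\delta\le r^2$. We construct nearly orthogonal random vectors $Q_r$, each correlated with $D_n$. Fix $r\in\mathcal R$, and put $s=n-r$ and $x=U_{s-\delta}$.

*Step 1: the two paths are close at time $s$.* Let $g=P_{s,n}\mathrm{id}$. By (3.9), $g-\mathrm{id}$ is $\frac12$-Lipschitz when $C_2$ is large. Summing Lemma 3.5 over the steps gives $\mathbb E[U_n|\mathcal F_s]=g(U_s)+O(h)$, and likewise for $U'$. With $\mathcal G=\mathcal F_{s-\delta}\vee\mathcal F'_{s-\delta}$, the delay condition yields
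$$\mathbb E[D_n|\mathcal G]=\mathbb E[g(U_s)-g(U'_s)|\mathcal G]+O(h)=g(x)-g(U'_{s-\delta})+O(\sqrt\delta).$$
Hence $|U'_s-x|\le2|\mathbb E[D_n|\mathcal G]|+O(\sqrt\delta)$. Since $\min(t^3,1)\le t^2$ for $t\ge0$,
$$\mathbb E\min(|U'_s-x|^3,1)\le C\delta^{3/2},\qquad\|U'_t-x\|\le C\sqrt r\quad(s\le t\le n).\tag{3.10}$$
Both bounds also hold for $U$, directly from (2.1).

*Step 2: a test function.* Fix $\chi\in C_b^\infty(\mathbb R^d,\mathbb R^d)$ equal to the identity on the unit ball. Put
$$\psi_x(y)=(\theta\cdot z)^3-\alpha\cdot z-z^{\mathrm t}\beta z,\qquad z=\chi(y-x).$$
We choose the vector $\alpha$ and the symmetric matrix $\beta$, as functions of $x$, so that the gradient and Hessian of $P_{s,n}\psi_x$ vanish at $x$. By (3.9), this is a linear system in $(\alpha,2\beta)$ whose matrix is the identity up to $O(r)$ and whose right side is $O(r)$. It has a unique solution, with $|\alpha|+|\beta|\le Cr$. The expansion $P_{s,n}\psi_x=\psi_x+r\mathcal L_s\psi_x+O(r^2)$ in $C^1$ then gives
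$$\alpha=3r\,(\theta^{\mathrm t}A(x)\theta)\,\theta+O(r^2).\tag{3.11}$$

*Step 3: correlation with $D_n$.* Let $g_t=P_{t,n}\psi_x$ for $t\in[s,n]$. By (3.9),
$$|\nabla g_t(y)|+|\nabla^2g_t(y)|+|\nabla^3g_t(y)-6\theta^{\otimes3}|\le C(|y-x|+r).$$
The one-step error of Lemma 3.5, started from $y$, is therefore $\frac32h^2\kappa(x)+O(h^2(|y-x|+r))$. Both chains keep their transition laws after time $s$ when we also condition on $x$. For $U'$ this is the delay condition. Summing over the steps and using (3.10),
$$\mathbb E\big[\kappa(x)(\psi_x(U_n)-g_s(U_s))\big]=\tfrac32rh\,\|\kappa(x)\|^2+O(r^{3/2}h),$$
$$\mathbb E\big[\kappa(x)(\psi_x(U'_n)-g_s(U'_s))\big]=3rh\,\|\kappa(x)\|^2+O(r^{3/2}h).$$
Step 2 ensures that $|g_s(y)-g_s(x)|\le C\min(|y-x|^3,1)$. So (3.10) gives $\mathbb E|g_s(U_s)-g_s(U'_s)|\le C\delta^{3/2}$. Also,
$$|\psi_x(U'_n)-\psi_x(U_n)+\nabla\psi_x(U_n)\cdot D_n|\le C|D_n|^2.$$
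Set $Q_r=-\kappa(x)\nabla\psi_x(U_n)/r$. Subtracting the two expansions and using Lemma 2.4, we find, for $C_2$ large,
$$\mathbb E[D_n\cdot Q_r]\ge\tfrac32h\|\kappa(x)\|^2-Ch\sqrt r-C\delta^{3/2}/r\ge ch.\tag{3.12}$$

*Step 4: near orthogonality.* Each $Q_r$ depends on the fine chain only. We have
$$|\nabla\psi_x(y)|\le C(|y-x|^2+r),\qquad|\nabla^2\psi_x(y)|\le C(|y-x|+r).$$
The first bound gives $\|Q_r\|\le C$. With $z=U_n-x=O(\sqrt r)$,
$$\nabla\psi_x(U_n)=3(\theta\cdot z)^2\theta-\alpha+O(r^{3/2}),$$
and (2.1) gives $\mathbb E[(\theta\cdot z)^2|\mathcal F_{s-\delta}]=r\,\theta^{\mathrm t}A(x)\theta+O(r^{3/2})$. By (3.11), therefore,
$$\big\|\mathbb E[Q_r|\mathcal F_{n-r-\delta}]\big\|\le C\sqrt r.\tag{3.13}$$
Let $r'<r$ be in $\mathcal R$. Replacing $U_n$ by $U_{n-r'-\delta}$ in $Q_r$ produces an $\mathcal F_{n-r'-\delta}$-measurable vector. By the Hessian bound, its $L^2$ distance from $Q_r$ is at most $C\sqrt{r'/r}$. Together with (3.13) for $r'$, this gives
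$$|\mathbb E[Q_r\cdot Q_{r'}]|\le C\sqrt{r'/r}.$$
Consequently $\|\sum_{r\in\mathcal R}Q_r\|^2\le C|\mathcal R|$.

Summing (3.12) and applying Cauchy–Schwarz, we conclude that $\|D_n\|^2\ge ch^2|\mathcal R|$. Finally, $|\mathcal R|\ge\frac32\log_2(h^{2/3}/\delta)-C$. For $C_1$ large, this last constant and the error in (3.1) are absorbed. ∎

### 3.4. Optimal rates and cost

Let $\mathcal V_n^*(\delta)$ be the infimum of $\mathcal V_n$ over all couplings with delay $\delta$. Theorems 3.1, 3.4 and 3.6 combine as follows.

**Corollary 3.7.** *Under Assumption A, suppose that $A$ is not constant. Let $n\in\{1,\dots,T\}$ and $\gamma\in(0,1/3)$. Then, with constants that may also depend on $\gamma$,*
$$\mathcal V_n^*(0)\asymp h,\qquad\mathcal V_n^*(\delta)\asymp h^2\log(1/h)\quad\text{uniformly for }2h\le\delta\le h^{2/3+\gamma}.$$

To translate this into cost, we treat the maps as exact and already computed, as in the theoretical analysis of [13], and count their one-step evaluations. The MLMC estimator with $N_l$ independent pairs at level $l\le L$ then has cost of order $\sum_lN_l/h_l$ and variance $\sum_l\mathcal V^{(l)}/N_l$, where $\mathcal V^{(l)}$ is the level variance. By Cauchy–Schwarz, a variance of $\epsilon^2$ requires a cost of order at least
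$$\epsilon^{-2}\Big(\sum_{l\le L}\sqrt{\mathcal V^{(l)}/h_l}\Big)^2.$$
This is attained up to an additional $O(1/h_L)$ by taking $N_l\propto\sqrt{\mathcal V^{(l)}h_l}$ and rounding up [11].

In the setting of Corollary 3.7, take the usual $h_L\asymp\epsilon$. Estimating the posterior mean of $X_{T-n}$ then costs at least $c\epsilon^{-3}$ with thinning, and at least $c\epsilon^{-2}\log(\epsilon)^2$ with any couplings of delay zero.

With the coupling of Section 3.2, any Lipschitz function of $(X_0,\dots,X_T)$ has level variance $O(l\,h_l^2)$. Summing the level differences beyond $L$ bounds its bias by $O(\sqrt L\,h_L)$. Since $\sum_l\sqrt{l\,h_l}<\infty$, an MSE of $O(\epsilon^2)$ costs $O(\epsilon^{-2})$.

## 4. Conclusion

For smooth uniformly elliptic models satisfying Assumption A, we have determined how far multilevel transport smoothing can be improved by changing only the coupling, when the delay is at most $h^{2/3+\gamma}$. With a non-constant diffusion matrix, a mismatch of third moments limits couplings without delay to a variance of order $h$. Postponing part of the noise by one step gives the optimal order $h^2\log(1/h)$ and restores the cost $O(\epsilon^{-2})$.

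The analysis assumes exact maps, does not count the cost of computing them, and does not track the dependence on $T$ or $d$. It remains open whether the logarithm can be removed once the delay exceeds $h^{2/3}$, and whether the results extend to unbounded coefficients.

## References

[1] A. Alfonsi, B. Jourdain and A. Kohatsu-Higa, *Pathwise optimal transport bounds between a one-dimensional diffusion and its Euler scheme*, Ann. Appl. Probab., 24 (2014), pp. 1049–1080.

[2] A. Alfonsi, B. Jourdain and A. Kohatsu-Higa, *Optimal transport bounds between the time-marginals of a multidimensional diffusion and its Euler scheme*, arXiv:1405.7007.

[3] J. Backhoff-Veraguas, S. Källblad and B. A. Robinson, *Adapted Wasserstein distance between the laws of SDEs*, arXiv:2209.03243.

[4] M. Ballesio, A. Jasra, E. von Schwerin and R. Tempone, *A Wasserstein coupled particle filter for multilevel estimation*, arXiv:2004.03981.

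[5] D. Bartl, M. Beiglböck, G. Pammer, S. Schrott and X. Zhang, *The Wasserstein space of stochastic processes in continuous time*, arXiv:2501.14135.

[6] J. Beh, P. Del Moral and A. Jasra, *Multilevel filtering on manifolds with light Schrödinger bridges*, arXiv:2611.22443.

[7] E. Clément and A. Gloter, *An application of the KMT construction to the pathwise weak error in the Euler approximation of one-dimensional diffusion process with linear diffusion coefficient*, Ann. Appl. Probab., 27 (2017), pp. 2419–2454.

[8] A. B. Cruzeiro, P. Malliavin and A. Thalmaier, *Geometrization of Monte-Carlo numerical analysis of an elliptic operator: strong approximation*, C. R. Math., 338 (2004), pp. 481–486.

[9] A. M. Davie, *KMT theory applied to approximations of SDE*, in Stochastic Analysis and Applications 2014, Springer, 2014.

[10] A. M. Davie, *Pathwise approximation of stochastic differential equations using coupling*, preprint, University of Edinburgh, 2015.

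[11] M. B. Giles, *Multilevel Monte Carlo path simulation*, Oper. Res., 56 (2008), pp. 607–617.

[12] M. B. Giles and L. Szpruch, *Antithetic multilevel Monte Carlo estimation for multi-dimensional SDEs without Lévy area simulation*, arXiv:1202.6283.

[13] J. Houssineau, A. Jasra and S. S. Singh, *Multilevel Monte Carlo for smoothing via transport methods*, arXiv:1711.02836.

[14] A. Jasra, K. Kamatani, K. J. H. Law and Y. Zhou, *Multilevel particle filters*, SIAM J. Numer. Anal., 55 (2017), pp. 3068–3096.

[15] N. V. Krylov, *Lectures on Elliptic and Parabolic Equations in Hölder Spaces*, AMS, 1996.

[16] M. Lifshits and E. Setterqvist, *Energy of taut strings accompanying Wiener process*, arXiv:1405.1651.

[17] A. Spantini, D. Bigoni and Y. Marzouk, *Inference via low-dimensional couplings*, arXiv:1703.06131.

[18] G. Strang, *Accurate partial difference methods II. Non-linear problems*, Numer. Math., 6 (1964), pp. 37–46.

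[19] M. Talagrand, *Transportation cost for Gaussian and other product measures*, Geom. Funct. Anal., 6 (1996), pp. 587–600.

[20] D. Talay and L. Tubaro, *Expansion of the global error for numerical schemes solving stochastic differential equations*, Stochastic Anal. Appl., 8 (1990), pp. 483–509.
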